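\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Gradient}{\textsc{Gradient}}
\newcommand{\Fit}{\textsc{Fit}}
\newcommand{\Refine}{\textsc{Refine}}

\title{Private Correlation Clustering with Linear Additive Error\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

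\begin{document}
\maketitle

\begin{abstract}
In correlation clustering, every pair among $n$ objects is marked as similar or dissimilar, and one seeks a partition that contradicts as few marks as possible. We show that any $\alpha$-approximation algorithm for this problem can be made $(\eps,\delta)$-differentially private with ratio $\alpha+\eta$ and additive error $O_\eta(n\log(1/\delta)/\eps)$. Earlier bounds, including that of the exponential mechanism, all carry factors of $\log n$. Our reduction runs in time nearly linear in $n$ and the number of similar pairs, which yields a private $(1.485+\eta)$-approximation in nearly linear time. A matching lower bound shows that the dependence on $n$, $\eps$ and $\delta$ is optimal over a wide range of parameters.
\end{abstract}

\section{Introduction}

Many clustering tasks start from pairwise judgments: two records describe the same person, or two users belong to the same community. These judgments are often inconsistent, and they are often confidential. This paper asks how much accuracy and time it costs to reconcile them while keeping each one private.

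Correlation clustering~\cite{BBC04} models the judgments as a complete graph whose edges are labeled ``$+$'' or ``$-$''. A partition of the vertices pays one unit for each ``$+$'' edge that it cuts and for each ``$-$'' edge that it keeps inside a cluster. Without privacy, the linear-time Pivot algorithm has expected ratio $3$~\cite{ACN08}, and rounding the standard linear program gives $2.06$~\cite{CMSY15}. The cluster LP gives $1.485+\eta$, even in sublinear time~\cite{CCL25}, and $1.3865+\eta$ in polynomial time~\cite{GS26}. A recent preprint reports a ratio slightly below $4/3$~\cite{Beyond}.

\emph{Differential privacy} (DP)~\cite{DMNS06} requires that a small change of the input barely affect the distribution of the output. We work with edge privacy, where a small change is the flip of one label. A private algorithm must then make an additive error on top of its approximation ratio.

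Bun, Eli\'a\v{s} and Kulkarni~\cite{BEK21} began the study of this error. They obtained $O(n^{1.75})$ in polynomial time, and noted that the exponential mechanism~\cite{MT07} achieves $O(n\log n/\eps)$ in exponential time. Liu~\cite{Liu22} lowered the efficient bound to $\tO(n^{1.5})$. Cohen-Addad, Fan, Lattanzi, Mitrovi\'c, Norouzi-Fard, Parotsidis and Tarnawski~\cite{CFL22} were the first to reach nearly linear error efficiently. Their main theorem gives cost
\[
O(1)\cdot\OPT+O\left(\frac{n\log^2 n\,\log(1/\delta)}{\eps^2}\right),
\]
and they proved that error $\Omega(n)$ is unavoidable for $\eps\le1$ and $\delta\le0.1$. Eli\'a\v{s} et al.~\cite{EKK26} recently replaced the large constant ratio by essentially any non-private ratio, with error $n\operatorname{polylog}n$ and an algorithm based on semidefinite programming. These results leave open whether the error has to grow faster than $n$ when the privacy parameters are fixed. They also leave open whether a good ratio is compatible with nearly linear running time.

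\paragraph{Our Results and Technical Overview.}
We settle both questions. Below, $m$ is the number of ``$+$'' edges, and $\tO$ hides factors polylogarithmic in $n/\delta$.

\begin{theorem}\label{thm:main}
Let $\cA$ be an algorithm for min-disagree correlation clustering on unweighted complete graphs with constant expected approximation ratio $\alpha$. For all $\eps\in(0,1]$ and $\delta,\eta\in(0,\frac12]$ there is an $(\eps,\delta)$-DP algorithm that, with probability at least $1-n^{-2}$, finds a clustering of cost at most
\[
(\alpha+\eta)\cdot\OPT+\eta^{-O(1)}\cdot\frac{n\log(1/\delta)}{\eps}
\]
in time $\eta^{-O(1)}\cdot\tO(n+m)$, plus the time for $O(\eta^{-1}\log n)$ runs of $\cA$ on one instance of at most that size.
\end{theorem}

For fixed $\eta$ we thus get additive error $O(n\log(1/\delta)/\eps)$, with ratio $1.485+\eta$ in time $\tO(n+m)$ by~\cite{CCL25}, or with ratio $1.3865+\eta$ in polynomial time by~\cite{GS26}. Any better non-private ratio transfers in the same way. For constant $\eps$ and $\delta$ the error is $O(n)$, which meets the lower bound of~\cite{CFL22}.

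Theorem~\ref{thm:main} follows from a stronger statement: one can privately release an unweighted instance that preserves the cost of \emph{every} clustering, up to a common offset. Section~\ref{sec:alg} describes the release algorithm. Section~\ref{sec:privacy} proves that it is private (Theorem~\ref{thm:privacy}), and Section~\ref{sec:approx} bounds its error and running time (Theorem~\ref{thm:approx}). In Section~\ref{sec:lb} we prove the following counterpart.

\begin{theorem}\label{thm:lb}
Let $0<\eps\le1$ and $0\le\delta\le0.1$. Every $(\eps,\delta)$-DP algorithm has expected cost $\Omega\bigl(\frac n\eps\log(1+\eps\min(n,1/\delta))\bigr)$ on some unweighted complete instance with $\OPT=0$.
\end{theorem}

Suppose that $\eps\ge n^{-1/2}$ and $\delta\le\min(\eps^2,0.1)$. Then the error in Theorem~\ref{thm:main} is optimal, for fixed $\eta$, whenever $\delta\ge n^{-O(1)}$. For smaller $\delta$ the exponential mechanism is optimal. So in this range the best additive error at any fixed ratio above $1$ is $\Theta(\frac n\eps\log\min(n,1/\delta))$. Our algorithm needs $\delta>0$, and the exponent of $1/\eta$ is a large constant that we have not optimized.

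The algorithm repeatedly improves a public reference clustering. Let $B$ be the set of pairs on which the reference disagrees with the input. We release a proxy for $B$ that determines the cost of each clustering $P$ up to $\gamma(|B|+\cost(P))$ plus the additive term, for a small constant $\gamma$. Reclustering with the proxy shrinks the excess cost of the reference by a constant factor. Errors from early rounds are damped by later ones, so the privacy budgets can form a geometric series and the number of rounds does not appear in the error.

The difference between two clusterings is an average of unions of disjoint rectangles. Therefore, after splitting the matrix of $B$ into blocks by noisy degree, it is enough to approximate each block in the Schatten $6$-norm. A constant number of gradient steps achieves this. The gradient at a residual matrix $E$ is proportional to $(EE^\top)^2E$, whose entries count weighted walks of length five.

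The main difficulty is to release this gradient. We show that a noisy $k$-dimensional sketch of it is private once the degree bounds exceed about $\sqrt{k\log(1/\delta)}/\eps$. To estimate all entries one would need $k$ of order $\log n$, which we cannot afford. We take $k$ of order $\log(1/\delta)$, accept that many estimates are wrong, and repair them using a rough copy of the gradient that is \emph{not} private. Flipping one label changes only $O(1)$ entries of the rough copy in expectation. With probability $1-O(\delta)$ none of these particular entries needs repair, and then the flip is invisible. The rough copy also locates the large entries, which is what makes the algorithm fast.

\paragraph{Discussion of Recent Work.}
The closest result is that of Eli\'a\v{s} et al.~\cite{EKK26}, who obtain cost $1.387\cdot\OPT+n\operatorname{polylog}n$ in polynomial time for constant $\eps$ and $\delta=n^{-10}$. It rests on a private release of all cuts, a more general task, which they solve with error $O(n\log^7n)$ for these parameters. Our error in the same setting is $O(n\log n)$. The idea of releasing the disagreements of a private reference clustering is theirs; they take the reference from~\cite{CFL22}.

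Fan, Liu, Peng, Xu and Zou~\cite{FLP26} showed that powers of a bounded-degree adjacency matrix have a better ratio of signal to sensitivity than the matrix itself. Our sketch exploits this effect, in combination with noisy random projections as in~\cite{KKMM13}. Fitting a public hypothesis by private updates goes back to~\cite{HR10,GRU12}, and our potential function is the one behind weak regularity~\cite{FK99}. Charging a data-dependent final step to $\delta$ is also central to~\cite{CFL22}. Outside privacy, Assadi, Khanna and Putterman~\cite{AKP25} recover from a sketch an unweighted graph that preserves clustering costs.

Fan and Zou~\cite{FZ26} proved a lower bound of $\Omega(n\log n/\eps)$ for fixed $\eps$ and $\delta\le n^{-2}$. Theorem~\ref{thm:lb} uses the same label-swapping argument and tracks the dependence on $\eps$ and $\delta$. Theorem~\ref{thm:main} shows that their $\log n$ factor is due to the choice of $\delta$.

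\section{Preliminaries}

\paragraph{Correlation clustering.}
Let $V=\{1,\dots,n\}$ with $n\ge2$. We write unordered pairs as $(u,v)$ with $u<v$. An instance $G$ is identified with its set of ``$+$'' pairs, so $m=|G|$. A clustering $P$ is identified with the set of pairs that it puts together. Then $\cost_G(P)=|G\triangle P|$ and $\OPT=\min_P\cost_G(P)$.

\paragraph{Differential privacy.}
Throughout, $\eps\in(0,1]$ and, except in the lower bound, $\delta\in(0,\frac12]$. We write
\[
\tau=\tau(\eps,\delta)=\frac{\ln(2/\delta)}{\eps}\ge1,
\qquad\text{and note that}\qquad
\tau(\eps/r,\delta/r)\le r^2\,\tau(\eps,\delta)\quad\text{for }r\ge1.
\]

\begin{definition}
Random variables $X,X'$ are \emph{$(\eps,\delta)$-close} if $\Pr[X\in S]\le e^\eps\Pr[X'\in S]+\delta$ for all measurable $S$, and the same holds with $X,X'$ exchanged. An algorithm is \emph{$(\eps,\delta)$-DP} if its outputs on $G,G'$ are $(\eps,\delta)$-close whenever $G,G'$ are \emph{adjacent}, that is, $|G\triangle G'|=1$.
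\end{definition}

Closeness is preserved by post-processing. We use composition for one pair of inputs at a time.

\begin{lemma}[{\cite[Theorem B.1]{DR14}}]\label{lem:comp}
Fix two inputs and a sequence of randomized steps. Suppose that the outputs of step $i$ on the two inputs are $(\eps_i,\delta_i)$-close whenever the earlier outputs are fixed to common values that can occur on at least one of the inputs. Then the two sequences of outputs are $(\sum_i\eps_i,\sum_i\delta_i)$-close.
\end{lemma}

\begin{fact}\label{fact:upper}
Let $f(G)$ be a vector such that, between adjacent inputs, at most two coordinates change, each by at most $1$. There is an $(\eps,\delta)$-DP \emph{upper estimate} $\hat f$ that always satisfies $f+1\le\hat f\le f+9\tau$ coordinatewise.
\end{fact}
\begin{proof}
For a real statistic of sensitivity $1$ and $\delta'<\frac12$, adding noise of density proportional to $e^{-\eps'|z|}$ on $[-A,A]$ is $(\eps',\delta')$-DP when $A=\frac1{\eps'}\ln(1+\frac{e^{\eps'}-1}{2\delta'})$~\cite{GDGK20}. Take $(\eps',\delta')=(\eps/2,\delta/2)$, so that $A\le4\tau$. Add such noise independently to each coordinate, and then add $A+1$.
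\end{proof}

\begin{fact}\label{fact:gauss}
If $\|x-x'\|_2\le\eps/(2\sqrt{\ln(2/\delta)})$, then $N(x,I)$ and $N(x',I)$ are $(\eps,\delta)$-close.
\end{fact}
\begin{proof}
With $s=\|x-x'\|_2$, the log-likelihood ratio has law $N(s^2/2,s^2)$. Except with probability $\delta$, it is at most $s^2/2+s\sqrt{2\ln(1/\delta)}\le\eps$.
\end{proof}

\paragraph{Matrix notation.}
A set of pairs is also viewed as a strictly upper triangular $0/1$ matrix. For a matrix $X$ and a set $S$ of positions, $X(S)$ is the sum of the entries in $S$. The norms $\|X\|_1$, $\|X\|_F$ and $\|X\|_\infty$ are entrywise, and $\nnz(X)$ counts nonzero entries. The Schatten $6$-norm is given by $\|X\|_{S_6}^6=\tr((X^\top X)^3)$. We call $X$ \emph{$(a,b)$-bounded} if $\|X\|_\infty\le1$, each row has $\ell_1$-norm at most $a$, and each column has $\ell_1$-norm at most $b$. Such a matrix has operator norm at most $\sqrt{ab}$. Running times refer to a real RAM with exact sampling from standard distributions, and instances are given as lists of ``$+$'' pairs.

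\section{Private Algorithm for Correlation Clustering}\label{sec:alg}

Algorithm~\ref{alg:main} releases a synthetic instance. It calls \Refine, which calls \Fit, which in turn calls \Gradient. Inside each routine, $\eps$, $\delta$ and $\tau$ refer to the budget passed to that routine. In Algorithm~\ref{alg:main} we assume $\tau\le n$; otherwise the permitted error exceeds $\binom n2$, and we output $(H,\kappa)=(\emptyset,0)$. The parameters are as follows.
\begin{itemize}
\item $\gamma\in(0,\frac12]$ is the relative error of \Refine. We set $\theta=c_0\gamma$ and $\rho=\theta^{11}$, where $c_0\in(0,1)$ is a small absolute constant.
\item $r=\lceil\rho^{-2}\rceil$ is the number of steps in \Fit.
\item $k=\lceil C_0\rho^{-2}\ln(2/(\rho\delta))\rceil$ is the sketch dimension in \Gradient, where $C_0$ is a large absolute constant. Its sampling rate is $\Lambda=4\rho^{-2}\ln(2n^{12}/\delta)$.
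\item $D=36C_1\rho^{-6}\tau$ is the smallest degree scale in \Refine, where $C_1$ is the constant of Theorem~\ref{thm:grad}.
\end{itemize}

\begin{definition}[Walks]
Let $E$ be $(a,b)$-bounded. A \emph{walk} from $u_0$ to $v_3$ is a sequence $\omega=(u_0,v_1,u_1,v_2,u_2,v_3)$ of row indices $u_i$ and column indices $v_i$, with repetitions allowed. Its weight is
\[
w(\omega)=E_{u_0v_1}E_{u_1v_1}E_{u_1v_2}E_{u_2v_2}E_{u_2v_3}/(ab)^2.
\]
The \emph{walk matrix} of $E$ is $W=(EE^\top)^2E/(ab)^2$, so that $W_{uv}=\sum_{\omega:u\to v}w(\omega)$.
\end{definition}

\begin{definition}[Feasible matrices]
For given row and column sets contained in $V$, let $\cK(a,b,\mu)$ consist of the matrices with entries in $[0,1]$ that vanish at positions $(u,v)$ with $u\ge v$, and that have row sums at most $a/2$, column sums at most $b/2$ and total sum at most $\mu$.

To \emph{cap} a nonnegative vector $x$ at $c$ is to replace each $x_i$ by $(x_i-\lambda)_+$, for the least $\lambda\ge0$ that makes the sum at most $c$. The map $\Pi$ first clips all entries of a matrix to $[0,1]$ and zeroes those with $u\ge v$. It then caps each row at $a/2$, then each column at $b/2$, and finally the whole matrix at $\mu$.
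\end{definition}

Capping is the Euclidean projection onto $\{x\ge0:\sum_ix_i\le c\}$, and can be done by sorting. Thus each stage of $\Pi$ is a projection onto a convex set containing $\cK=\cK(a,b,\mu)$. Capping never increases an entry, so it preserves the constraints already enforced. Hence $\Pi(X)\in\cK$, the support of $\Pi(X)$ lies in that of $X$, and
\begin{equation}\label{eq:proj}
\|B-\Pi(X)\|_F\le\|B-X\|_F\qquad\text{for all }B\in\cK.
\end{equation}
Also, the difference of two members of $\cK$ is $(a,b)$-bounded.

\begin{algorithm2e}[ht]
\caption{Private synthetic instance, on input $(G,\eta;\eps,\delta)$}\label{alg:main}
Let $\hat m$ be an $(\eps/3,\delta/3)$-DP upper estimate of $m$. Let $J\ge0$ be the least integer with $\hat m\le8^Jn\tau$. Let $P_J$ be the clustering into singletons.\;
For $j=J,\dots,1$: let $(H_j,\kappa_j)=\Refine(G,P_j,\frac1{60};2^{-j}\eps/3,2^{-j}\delta/3)$. Run Pivot $\lceil7\log_2n\rceil$ times on $H_j$, and let $P_{j-1}$ be the result of least cost on $H_j$.\;
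Output $(H,\kappa)=\Refine(G,P_0,\eta/9;\eps/3,\delta/3)$.\;
\end{algorithm2e}

\begin{algorithm2e}[ht]
\caption{$\Refine(G,P^\circ,\gamma;\eps,\delta)$}
Let $B=G\triangle P^\circ$, and let $\hat d$ be an $(\eps/3,\delta/3)$-DP upper estimate of the degrees in $B$. Let $s(v)$ be the least power of two that is at least $2\hat d(v)+D$. Put $V_a=\{v:s(v)=a\}$.\;
For nonempty $V_a,V_b$, let $B^{ab}$ be the $V_a\times V_b$ block of $B$. Let $(\mu_{ab})$ be an $(\eps/3,\delta/3)$-DP upper estimate of the vector $(\|B^{ab}\|_1)$, and put $\mu=\sum_{a,b}\mu_{ab}$.\;
Let $F$ be the matrix with blocks $F^{ab}=\Fit(B^{ab},a,b,\mu_{ab};\eps/3,\delta/3)$.\;
Form $\tilde B$ by including each pair $(u,v)$ independently with probability $F_{uv}$. Output $H=\tilde B\triangle P^\circ$ and $\kappa=\mu-\|F\|_1$.\;
\end{algorithm2e}

\begin{algorithm2e}[ht]
\caption{$\Fit(B,a,b,\mu;\eps,\delta)$}
Set $F_0=0$.\;
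For $t=0,\dots,r-1$: let $\tilde W_t=\Gradient(B-F_t,a,b;\eps/r,\delta/r)$ and $F_{t+1}=\Pi(F_t+\rho\tilde W_t)$.\;
Output $\frac1r\sum_{t<r}F_t$.\;
\end{algorithm2e}

\begin{algorithm2e}[ht]
\caption{$\Gradient(E,a,b;\eps,\delta)$}
\emph{Sketch.} Draw a matrix $\Gamma$ with $k$ columns and independent $N(0,1)$ entries. Put $L=EE^\top\Gamma/(a\sqrt b)$ and $Q=E^\top L/b$. Add independent $N(0,1)$ noise to all entries of $L,Q$ to get $\hat L,\hat Q$. These define $\hat W=\hat L\hat Q^\top/k$.\;
\emph{Rough copy.} For each walk $\omega$, draw an independent Poisson variable $N_\omega$ of mean $\Lambda|w(\omega)|$. Put $Z_{uv}=\Lambda^{-1}\sum_{\omega:u\to v}\sign(w(\omega))N_\omega$. Draw $\xi$ uniformly from $[0,1)$ and put $R_{uv}=\rho\lfloor Z_{uv}/\rho+\xi\rfloor$.\;
\emph{Repair.} Let $Y_{uv}$ be the point of $[R_{uv}-4\rho,R_{uv}+4\rho]$ nearest to $\hat W_{uv}$. Output the matrix $\tilde W$ with $\tilde W_{uv}=\sign(Y_{uv})\,(|Y_{uv}|-7\rho)_+$.\;
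\end{algorithm2e}

The output of \Fit\ always lies in $\cK(a,b,\mu)$, so $\kappa\ge0$. We never write $\hat W$ out or enumerate the walks; Lemma~\ref{lem:gradacc} gives the implementation.

\section{Analysis of Privacy}\label{sec:privacy}

Apart from the upper estimates, the input influences the output only through \Gradient. The next theorem is therefore the core of this section. Its proof is in Section~\ref{sec:gradproof}.

\begin{theorem}\label{thm:grad}
There is an absolute constant $C_1\ge5$ with the following property. Let $E,E'$ be $(a,b)$-bounded matrices that differ in one entry, by at most $1$. If $\min(a,b)\ge C_1\rho^{-2}\tau$, then the outputs of \Gradient\ on $E$ and $E'$ are $(\eps,\delta)$-close.
\end{theorem}

\begin{lemma}\label{lem:refpriv}
For every fixed $P^\circ$, \Refine\ is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
Fix adjacent $G,G'$. The corresponding matrices $B,B'$ differ in one entry. This changes two degrees and, once $\hat d$ is fixed, the sum of one block. By Fact~\ref{fact:upper}, Lines 1 and 2 cost $(\eps/3,\delta/3)$ each.

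Fix outputs of these lines that can occur on one of the inputs. Upper estimates exceed the true values by at least $1$, so they are valid upper bounds for both inputs. Hence $B^{ab}$ and $B'^{ab}$ both lie in $\cK(a,b,\mu_{ab})$ for all $a,b$. The calls to \Fit\ are independent, and only one of them receives different inputs.

In that call, fix $\tilde W_0,\dots,\tilde W_{t-1}$. These determine $F_t\in\cK(a,b,\mu_{ab})$. The matrices $B^{ab}-F_t$ and $B'^{ab}-F_t$ are then $(a,b)$-bounded and differ in one entry, by $1$. Since $r\le2\rho^{-2}$, we have
\[
\min(a,b)\ge D\ge C_1\rho^{-2}\,\tau\bigl(\eps/(3r),\delta/(3r)\bigr).
\]
By Theorem~\ref{thm:grad}, each of the $r$ steps costs $(\eps/(3r),\delta/(3r))$. Line 4 is post-processing, and Lemma~\ref{lem:comp} completes the proof.
\end{proof}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main} satisfies $(\eps,\delta)$-differential privacy.
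\end{theorem}
\begin{proof}
Each reference clustering is computed from earlier private outputs. By Fact~\ref{fact:upper}, Lemma~\ref{lem:refpriv} and $\sum_{j\ge1}2^{-j}=1$, each of the three lines costs at most $(\eps/3,\delta/3)$. Apply Lemma~\ref{lem:comp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}}\label{sec:gradproof}

Write $E'=E+\zeta e_xe_y^\top$ with $|\zeta|\le1$. Primed symbols refer to the run on $E'$. We first collect some bounds on walks.

\begin{lemma}\label{lem:walks}
\emph{(i)} We have $\sum_\omega|w(\omega)|\le\|E\|_1$, and $\sum_{\omega:u\to v}|w(\omega)|\le1$ for all $u,v$.

\emph{(ii)} We have $\sum_\omega|w(\omega)-w'(\omega)|\le5$ and $\|W-W'\|_\infty\le5/\min(a,b)$.
\end{lemma}
\begin{proof}
By telescoping, $w(\omega)-w'(\omega)$ is a sum of five products. In each, one factor is an entry of $E-E'$, and the other four are entries of $E$ or $E'$. When we sum absolute values along a walk, a step out of a given row contributes at most $a$, and a step out of a given column contributes at most $b$.

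If the position of one factor is prescribed, we extend the walk outwards from it. This takes two steps of each kind, which contribute at most $(ab)^2$. The first inequalities in (i) and (ii) follow.

If both ends of the walk are prescribed, we bound the last factor by $1$ and sum along the first four steps. This again gives $(ab)^2$ and completes (i). For (ii), if the factor from $E-E'$ is among the first four, then its step contributes at most $1$ in place of $a$ or $b$. If it is the fifth, we argue from the other end. So each of the five products contributes at most $1/\min(a,b)$.
\end{proof}

\paragraph{The sketch.}
The sketch is private, and any single entry of it is likely to be accurate.

\begin{lemma}\label{lem:sketch}
The matrices $\hat W$ and $\hat W'$ are $(\eps,\delta/2)$-close. Moreover, $\Pr[|\hat W_{uv}-W_{uv}|>\rho]\le\rho\delta/20$ for all $u,v$.
\end{lemma}
\begin{proof}
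Each row of $EE^\top$ has $\ell_\infty$-norm at most $a$ and $\ell_1$-norm at most $ab$, hence $\ell_2$-norm at most $a\sqrt b$. So the entries of $L$ are centered Gaussians of variance at most $1$. The same holds for $Q$, since each of its entries combines entries of $L$ with coefficients of total absolute value at most $1$.

We have $\Ex[\hat W]=\Ex[LL^\top]E/(bk)=W$. The entry $\hat W_{uv}$ is an average of $k$ independent, identically distributed products of two centered Gaussians of variance at most $2$. Such products have subexponential norm $O(1)$. Bernstein's inequality~\cite[Sections 2.7--2.8]{Ver18} gives $\Pr[|\hat W_{uv}-W_{uv}|>\rho]\le2e^{-\Omega(k\rho^2)}$, which is at most $\rho\delta/20$ when $C_0$ is large.

For privacy, use the same $\Gamma$ in both runs. Then
\[
L'-L=\zeta\,\frac{(E'e_y)(e_x^\top\Gamma)+e_x\bigl((Ee_y)^\top\Gamma\bigr)}{a\sqrt b},
\qquad
Q'-Q=\frac{E'^\top(L'-L)+\zeta e_y(e_x^\top L)}{b}.
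\]
Columns of $E$ and $E'$ have $\ell_2$-norm at most $\sqrt b$. A standard Gaussian vector in $\mathbb R^k$ has norm above $2\sqrt k$ with probability at most $e^{-k/2}$. So, except with probability $3e^{-k/2}\le\delta/4$,
\[
\|e_x^\top\Gamma\|_2\le2\sqrt k,\qquad\|(Ee_y)^\top\Gamma\|_2\le2\sqrt{bk},\qquad\|e_x^\top L\|_2\le2\sqrt k.
\]
For such $\Gamma$, since $E'$ has operator norm at most $\sqrt{ab}$,
\[
\|L'-L\|_F+\|Q'-Q\|_F\le\frac{4\sqrt k}{a}+\frac{4\sqrt k}{\sqrt{ab}}+\frac{2\sqrt k}{b}\le\frac{10\sqrt k}{\min(a,b)}\le\frac{\eps}{2\sqrt{\ln(8/\delta)}}.
\]
The last step holds for large $C_1$, because $k=O(\rho^{-3}\ln(2/\delta))$. By Fact~\ref{fact:gauss}, $(\hat L,\hat Q)$ and $(\hat L',\hat Q')$ are $(\eps,\delta/4)$-close given any such $\Gamma$. Averaging over $\Gamma$ proves the claim.
\end{proof}

\paragraph{The rough copy.}
The rough copy is accurate everywhere, and few of its entries depend on which input we use.

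\begin{lemma}\label{lem:rough}
\emph{(i)} $\Pr[\|R-W\|_\infty>2\rho]\le\delta n^{-10}$, and likewise for $R',W'$.

\emph{(ii)} There is a coupling of $R$ and $R'$ with $\sum_{u,v}\Pr[R_{uv}\ne R'_{uv}]\le5/\rho$.
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:walks}(i), $\Lambda Z_{uv}$ is a difference of two independent Poisson variables whose means sum to at most $\Lambda$. Its mean is $\Lambda W_{uv}$. For $|t|\le1$ we therefore have
\[
\ln\Ex\,e^{t\Lambda(Z_{uv}-W_{uv})}\le\Lambda(e^{|t|}-1-|t|)\le\Lambda t^2.
\]
Taking $t=\pm\rho/2$ gives $\Pr[|Z_{uv}-W_{uv}|>\rho]\le2e^{-\Lambda\rho^2/4}=\delta n^{-12}$. Now use $|R_{uv}-Z_{uv}|\le\rho$ and a union bound over at most $n^2$ entries.

(ii) Couple the signed counts separately for each walk. If $w(\omega)$ and $w'(\omega)$ have the same sign, let the count of larger mean be the other count plus an independent Poisson variable. Otherwise draw the counts independently. In both cases the expected absolute difference of the signed counts is $\Lambda|w(\omega)-w'(\omega)|$. Lemma~\ref{lem:walks}(ii) then gives $\Ex\|Z-Z'\|_1\le5$. Finally, use the same $\xi$ in both runs. Given $Z$ and $Z'$, the probability that $R_{uv}\ne R'_{uv}$ is at most $|Z_{uv}-Z'_{uv}|/\rho$.
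\end{proof}

\paragraph{The repair.}
Write the output of \Gradient\ as $\Phi(\hat W,R)$, where $\Phi$ is deterministic and acts entrywise. Draw $(R,R')$ from the coupling above, independently of $\hat W$ and $\hat W'$. We compare $\Phi(\hat W,R)$ with the hybrid $\Phi(\hat W,R')$. There are two bad events:
\begin{enumerate}
\item $\|R-W\|_\infty>2\rho$ or $\|R'-W'\|_\infty>2\rho$;
\item some entry has both $R_{uv}\ne R'_{uv}$ and $|\hat W_{uv}-W_{uv}|>\rho$.
\end{enumerate}
The first has probability at most $2\delta n^{-10}\le\delta/4$. By independence, the second has probability at most $(5/\rho)(\rho\delta/20)=\delta/4$.

Suppose that neither occurs. Where $R_{uv}=R'_{uv}$, the two outputs agree. At any other entry we have $|\hat W_{uv}-W_{uv}|\le\rho$, and Lemma~\ref{lem:walks}(ii) gives $|W_{uv}-W'_{uv}|\le\rho$. Thus $\hat W_{uv}$ is within $4\rho$ of both $R_{uv}$ and $R'_{uv}$, and $Y_{uv}=\hat W_{uv}$ in both cases. Hence $\Phi(\hat W,R)=\Phi(\hat W,R')$.

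It follows that, for every set $S$ of outputs,
\[
\Pr[\Phi(\hat W,R)\in S]\le\Pr[\Phi(\hat W,R')\in S]+\delta/2\le e^\eps\Pr[\Phi(\hat W',R')\in S]+\delta.
\]
The second inequality is Lemma~\ref{lem:sketch}, applied for each value of $R'$. The roles of $E$ and $E'$ are symmetric, so Theorem~\ref{thm:grad} follows. \qed

\section{Analysis of Approximation}\label{sec:approx}

We go through the routines from the innermost to the outermost, and bound the running time along the way.

\begin{lemma}\label{lem:gradacc}
Let $E$ be $(a,b)$-bounded. With probability at least $1-2\delta n^{-10}$, \Gradient\ runs in time $\rho^{-O(1)}\tO(n+\nnz(E))$, and for all $u,v$,
\[
|\tilde W_{uv}-W_{uv}|\le13\rho\qquad\text{and}\qquad|\tilde W_{uv}|\le(|W_{uv}|-\rho)_+.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rough}(i), we have $\|Y-W\|_\infty\le6\rho$ except with probability $\delta n^{-10}$. This implies both inequalities.

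The matrices $\hat L,\hat Q$ are computed by three sparse multiplications, in time $O(k(n+\nnz(E)))$. To sample the walks, make a Poisson number of trials with mean $\Lambda\|E\|_1$. A trial picks its first entry with probability proportional to its absolute value, and then makes four steps. It moves from column $v$ to row $u$ with probability $|E_{uv}|/b$, and from row $u$ to column $v$ with probability $|E_{uv}|/a$; with the remaining probability it is discarded. A trial yields $\omega$ with probability $|w(\omega)|/\|E\|_1$, so by Poisson splitting the counts have the required joint law.

Each trial takes $O(\log n)$ time using prefix sums. Except with probability $\delta n^{-10}$, there are $O(\Lambda(\|E\|_1+1))$ trials. If $Z_{uv}=0$, then $R_{uv}=0$ and $\tilde W_{uv}=0$. So we evaluate $\hat W_{uv}$, in time $O(k)$, only for the endpoints of sampled walks.
\end{proof}

\begin{lemma}\label{lem:fit}
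Let $B\in\cK(a,b,\mu)$ be a $0/1$ matrix. With probability at least $1-n^{-10}$, \Fit\ runs in time $\rho^{-O(1)}\tO(n+\mu)$, and its output $F$ satisfies
\[
\|B-F\|_{S_6}^6\le28\rho\,(ab)^2\mu\qquad\text{and}\qquad\nnz(F)\le4\rho^{-3}\mu.
\]
\end{lemma}
\begin{proof}
All $r$ calls satisfy the conclusion of Lemma~\ref{lem:gradacc}, except with probability $r\cdot2(\delta/r)n^{-10}\le n^{-10}$. Let $E_t=B-F_t$, and let $W_t$ be its walk matrix. By Lemma~\ref{lem:walks}(i), $\|W_t\|_\infty\le1$ and $\|W_t\|_1\le\|E_t\|_1\le2\mu$. Hence
\[
\|\tilde W_t\|_F^2\le2\mu\qquad\text{and}\qquad\nnz(\tilde W_t)\le2\mu/\rho.
\]
All iterates are supported in the union of the supports of the $\tilde W_t$, which has size at most $2r\mu/\rho\le4\rho^{-3}\mu$. This gives the bounds on sparsity and time.

Next, $\langle E_t,W_t\rangle=\|E_t\|_{S_6}^6/(ab)^2$ and $|\langle E_t,\tilde W_t-W_t\rangle|\le26\rho\mu$. By~\eqref{eq:proj},
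\[
\|E_{t+1}\|_F^2\le\|E_t-\rho\tilde W_t\|_F^2\le\|E_t\|_F^2-2\rho\,\frac{\|E_t\|_{S_6}^6}{(ab)^2}+54\rho^2\mu.
\]
Summing over $t$ and using $\|E_0\|_F^2\le\mu$, we get
\[
\frac1r\sum_{t<r}\frac{\|E_t\|_{S_6}^6}{(ab)^2}\le\frac{\mu}{2\rho r}+27\rho\mu\le28\rho\mu.
\]
The claim follows from the convexity of $\|\cdot\|_{S_6}^6$.
\end{proof}

We now use the notation of \Refine. If $v$ has degree $d(v)$ in $B$, then $D\le s(v)\le4d(v)+O(D)$. So only $O(\log n)$ classes $V_a$ are nonempty, and we always have
\begin{equation}\label{eq:sizes}
\sum_vs(v)\le8|B|+O(nD),\qquad0\le\mu-|B|\le O(\tau\log^2n)\le O(n\tau).
\end{equation}
The next lemma converts the Schatten bounds into a bound for all clusterings. We prove it in Section~\ref{sec:rect}.

\begin{lemma}\label{lem:rect}
Suppose that $\|B^{ab}-F^{ab}\|_{S_6}^6\le28\rho(ab)^2\mu_{ab}$ for every block. Then for every clustering $P$, the set $\Delta=P\triangle P^\circ$ satisfies
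\[
|B(\Delta)-F(\Delta)|\le O(\theta)\cdot(|\Delta|+|B|+nD).
\]
\end{lemma}

For the rounding step, a union bound over all clusterings would bring back a factor of $\log n$. We avoid it by counting only their restrictions to the support of $F$.

\begin{lemma}\label{lem:round}
Suppose that $\nnz(F)\le4\rho^{-3}\mu$. With probability at least $1-n^{-8}$, we have $|\tilde B(S)-F(S)|\le\theta\mu+\theta^{-O(1)}n$ for all sets $S=P\triangle P^\circ$ with $P$ a clustering, and also for the set $S$ of all pairs.
\end{lemma}
\begin{proof}
View the support $\Sigma$ of $F$ as a graph with $\nu$ edges; we may assume $\nu\ge1$. Only $S\cap\Sigma$ matters. For $S=P\triangle P^\circ$ this set is determined by $P\cap\Sigma$. In turn, $P\cap\Sigma$ is determined by any of its maximal forests, since an edge of $\Sigma$ lies in $P$ exactly when its ends are connected in that forest.

A forest can be encoded by letting each vertex name its parent, if it has one. So the number of forests in $\Sigma$ is at most
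\[
\prod_v(1+\deg_\Sigma(v))\le(1+2\nu/n)^n\le e^{\sqrt{2\nu n}},
\]
where we used $\ln(1+x)\le\sqrt x$. By Hoeffding's inequality, a fixed set deviates by more than $t$ with probability at most $2e^{-2t^2/\nu}$. With $t^2=\nu(\sqrt{2\nu n}+8n)$, the total failure probability is at most $4e^{-16n}\le n^{-8}$. Finally, $\nu\le4\theta^{-33}\mu$, so the weighted AM--GM inequality gives
$t=O(\nu^{3/4}n^{1/4}+\nu^{1/2}n^{1/2})\le\theta\mu+\theta^{-O(1)}n$.
\end{proof}

\begin{lemma}\label{lem:refine}
With probability at least $1-n^{-7}$, \Refine\ runs in time $\gamma^{-O(1)}\tO(n+m+\cost_G(P^\circ)+\tau)$, and every clustering $P$ satisfies
\[
|\cost_G(P)-\cost_H(P)-\kappa|\le\gamma\bigl(\cost_G(P)+\cost_G(P^\circ)\bigr)+\gamma^{-O(1)}n\tau.
\]
\end{lemma}
\begin{proof}
There are at most $n^2$ blocks. So the conclusions of Lemma~\ref{lem:fit}, for all blocks, and of Lemma~\ref{lem:round} hold except with probability $2n^{-8}\le n^{-7}$.

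Let $\Delta=P\triangle P^\circ$. Then $\cost_G(P)=|B\triangle\Delta|=|B|+|\Delta|-2B(\Delta)$, and the same identity holds for $H$ and $\tilde B$. Therefore
\begin{align*}
\cost_G(P)-\cost_H(P)-\kappa={}&(|B|-\mu)+(\|F\|_1-|\tilde B|)\\
&-2\bigl(B(\Delta)-F(\Delta)\bigr)-2\bigl(F(\Delta)-\tilde B(\Delta)\bigr).
\end{align*}
By~\eqref{eq:sizes} and Lemmas~\ref{lem:rect} and~\ref{lem:round}, this has absolute value at most $O(\theta)(|\Delta|+|B|)+\theta^{-O(1)}n\tau$. We have $|B|=\cost_G(P^\circ)$ and $|\Delta|\le\cost_G(P)+\cost_G(P^\circ)$. The error bound follows when $c_0$ is small enough.

For the time, note that $|P^\circ|\le m+|B|$, so $B$ and $H$ can be listed within the stated bound. The $O(\log^2n)$ calls to \Fit\ take total time $\rho^{-O(1)}\tO(n+\mu)$, and $\mu\le|B|+\tO(\tau)$.
\end{proof}

We can now state the guarantee of the synthetic instance.

\begin{theorem}\label{thm:approx}
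With probability at least $1-n^{-3}$, Algorithm~\ref{alg:main} runs in time $\eta^{-O(1)}\tO(n+m)$ and outputs an unweighted instance $H$ and a number $\kappa\ge0$ such that every clustering $P$ satisfies
\[
|\cost_G(P)-\cost_H(P)-\kappa|\le\eta\cdot\cost_G(P)+\eta^{-O(1)}\cdot\frac{n\log(1/\delta)}{\eps}.
\]
\end{theorem}
\begin{proof}
Pivot runs in linear time and has expected ratio $3$~\cite{ACN08}. By Markov's inequality, $P_{j-1}$ is a $6$-approximation for $H_j$ except with probability $n^{-7}$. Since $\hat m\le m+81\tau$, we have $J=O(\log n)$ and $J\le n$. So, except with probability $(2n+1)n^{-7}\le n^{-3}$, this holds in every round and every call to \Refine\ satisfies Lemma~\ref{lem:refine}.

Let $P^*$ be optimal for $G$, and let $z_j=\cost_G(P_j)$. In round $j$ we have $\gamma=1/60$, and the additive term of Lemma~\ref{lem:refine} is $A_j=O(4^jn\tau)$. Using $\kappa_j\ge0$,
\begin{align*}
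(1-\gamma)z_{j-1}&\le\cost_{H_j}(P_{j-1})+\kappa_j+\gamma z_j+A_j\\
&\le6\bigl(\cost_{H_j}(P^*)+\kappa_j\bigr)+\gamma z_j+A_j\\
&\le6(1+\gamma)\OPT+7\gamma z_j+7A_j.
\end{align*}
Hence $z_{j-1}\le7\,\OPT+z_j/8+K4^jn\tau$ for an absolute constant $K$. Starting from $z_J=m$, downward induction gives
\begin{equation}\label{eq:rec}
z_j\le8\,\OPT+8^{j-J}m+8K\cdot4^jn\tau\qquad(0\le j\le J).
\end{equation}
As $8^{-J}m\le n\tau$, we get $z_0\le8\,\OPT+O(n\tau)\le8\cost_G(P)+O(n\tau)$ for every $P$. Lemma~\ref{lem:refine} with $\gamma=\eta/9$ now yields the error bound.

It remains to bound the time. If $J=0$, then $z_0=m$. If $J\ge1$, then the minimality of $J$ and $\tau\le n$ give $4^Jn\tau\le4\hat m=O(n+m)$. Since $\OPT\le m$, inequality~\eqref{eq:rec} shows that $z_j=O(n+m)$ for all $j$. Thus each of the $J+1$ calls to \Refine\ has a reference of cost $O(n+m)$, and its own value of $\tau$ is $O(n+m)$. Lemma~\ref{lem:refine} bounds the time of these calls, and hence also the size of the instances given to Pivot.
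\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with $\eta'=\eta/(10\alpha)$, and let $A$ be the additive term in Theorem~\ref{thm:approx}. Run $\cA$ on $H$ independently $O(\eta'^{-1}\log n)$ times, and return the result $P$ of least cost on $H$. This is post-processing, so Theorem~\ref{thm:privacy} gives privacy.

By Markov's inequality, $P$ has ratio at most $\alpha'=(1+\eta')\alpha$ on $H$, except with probability $n^{-3}$. Since $\kappa\ge0$,
\[
(1-\eta')\cost_G(P)\le\alpha'\bigl(\cost_H(P^*)+\kappa\bigr)+A\le\alpha'(1+\eta')\OPT+(\alpha'+1)A.
\]
Finally, $\alpha(1+\eta')^2/(1-\eta')\le\alpha+\eta$, and the total failure probability is at most $2n^{-3}\le n^{-2}$.
\end{proof}

The same calculation applies if the clusterings are restricted to any public family, such as those with a prescribed number of clusters, provided that $\cA$ approximates the optimum over that family.

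\subsection{Proof of Lemma~\ref{lem:rect}}\label{sec:rect}

Put $E=B-F$, so that $\|E\|_\infty\le1$. We begin with families of disjoint rectangles.

\begin{lemma}\label{lem:disjoint}
Let the sets $S_i\subseteq V$ be pairwise disjoint, let the sets $T_i\subseteq V$ be pairwise disjoint, and put $x_i=|S_i||T_i|$. Under the hypothesis of Lemma~\ref{lem:rect},
\[
\sum_i|E(S_i\times T_i)|\le O(\theta)\Bigl(\sum_ix_i+|B|+nD\Bigr).
\]
\end{lemma}
\begin{proof}
A row $u\in S_i$ with $s(u)>|T_i|/\theta$ has at most $\theta s(u)$ positions in its rectangle. Likewise, a column $v\in T_i$ with $s(v)>|S_i|/\theta$ has at most $\theta s(v)$. By disjointness, all these rows and columns together contribute at most $2\theta\sum_vs(v)$.

The rest of rectangle $i$ splits into the pieces $(S_i\cap V_a)\times(T_i\cap V_b)$ with $a\le|T_i|/\theta$ and $b\le|S_i|/\theta$. Let $\sigma_{iab}$ be the operator norm of $E$ restricted to such a piece. By the weighted AM--GM inequality with weights $1/6$ and $5/6$, the piece contributes at most
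\begin{equation}\label{eq:young}
\sigma_{iab}\sqrt{x_i}\le\theta^{-10}\frac{\sigma_{iab}^6}{(ab)^2}+\theta^2(ab)^{2/5}x_i^{3/5}.
\end{equation}
For fixed $i$, sum the second term over the relevant powers of two $a$ and $b$. Both sums are geometric, so the total is $O(\theta^2(x_i/\theta^2)^{2/5}x_i^{3/5})\le O(\theta x_i)$.

For the first term, fix $a,b$ and write $M=B^{ab}-F^{ab}$. For each nonempty piece in this block, let $q_i$ be a top right singular vector of the piece, padded with zeros. The $q_i$ have disjoint supports, so they are orthonormal. By Jensen's inequality in an eigenbasis of $M^\top M$,
\[
\sum_i\sigma_{iab}^6\le\sum_i(q_i^\top M^\top Mq_i)^3\le\sum_iq_i^\top(M^\top M)^3q_i\le\|M\|_{S_6}^6\le28\rho(ab)^2\mu_{ab}.
\]
Since $\rho=\theta^{11}$, the first terms of~\eqref{eq:young} sum to at most $28\theta\mu$ over all $i,a,b$. The lemma now follows from~\eqref{eq:sizes}.
\end{proof}

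\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Color each cluster of $P^\circ$ red or blue, independently and uniformly. Let $S_i$ and $T_i$ be the red and the blue vertices of the $i$-th cluster of $P$. The positions in the rectangles $S_i\times T_i$ correspond to distinct unordered pairs of $P\setminus P^\circ$, so $\sum_ix_i\le|\Delta|$.

Each position $(u,v)\in P\setminus P^\circ$ with $u<v$ lies in a rectangle with probability exactly $1/4$. Since $E$ is strictly upper triangular,
\[
E(P\setminus P^\circ)=4\,\Ex\sum_iE(S_i\times T_i).
\]
Lemma~\ref{lem:disjoint} bounds the absolute value of this by $O(\theta)(|\Delta|+|B|+nD)$. Exchanging the two clusterings in the coloring argument gives the same bound for $E(P^\circ\setminus P)$. Adding the two bounds completes the proof.
\end{proof}

\section{Lower bound}\label{sec:lb}

The hard instances are disjoint unions of equal cliques. As in~\cite{FZ26}, we hide the clique of a vertex by swapping it with a vertex of another clique.

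\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $x=\eps\min(n,1/\delta)$ and $h=\ln(1+x)/\eps$, so that $h\le n$. We must show that the expected cost is $\Omega(nh)$ on some instance with $\OPT=0$. For $\eps\le1$, $\delta\le0.1$ and even $n$, \cite[Theorem 6.1]{CFL22} gives such an instance with expected cost at least $n/20$. For odd $n$, add an isolated vertex. This settles the case $h<40$.

Assume now that $h\ge40$. Put $s=1+\lfloor h/40\rfloor$ and $q=\lfloor n/s\rfloor$. Then
\[
h/80\le s-1\le h/40,\qquad qs\ge n/2,\qquad q\ge10n/h.
\]
Arrange $qs$ of the vertices in $s$ layers of size $q$. In each layer, independently, assign the labels $1,\dots,q$ by a uniformly random bijection. Mark a pair ``$+$'' exactly when its ends carry the same label. The optimum of this instance is $0$.

Fix a labeled vertex $v$, and condition on the labels in all other layers. Let $K_i$ be the set of the $s-1$ vertices in those layers that have label $i$. Let $C_v$ be the set of other vertices in the output cluster of $v$. If $v$ has label $i$, then exactly $|C_v\triangle K_i|$ disagreements involve $v$. Let $A_i$ be the event that $|C_v\triangle K_i|<s-1$. These events are disjoint, because $|K_i\triangle K_j|=2(s-1)$ for $i\ne j$.

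Let $p_{ij}$ be the probability of $A_i$ given that $v$ has label $j$. Exchanging the labels $i$ and $1$ in the layer of $v$ maps the input distribution given label $i$ to the one given label $1$. It changes at most $t=4(s-1)\le h/10$ pairs. Applying the privacy inequality $t$ times gives
\[
p_{ii}\le e^{\eps t}p_{i1}+\delta\,\frac{e^{\eps t}-1}{\eps}.
\]
We have $\sum_ip_{i1}\le1$ and $e^{\eps t}\le(1+x)^{1/10}\le\min(\sqrt{1+x},\,1+x/10)$. Using $\sqrt{1+x}\,\ln(1+x)\le x$, we obtain
\[
\frac1q\sum_ip_{ii}\le\frac{\sqrt{1+x}\,\ln(1+x)}{10\eps n}+\frac{\delta x}{10\eps}\le\frac1{10}+\frac1{10}.
\]
So each labeled vertex is involved in at least $s-1$ disagreements with probability at least $4/5$. A disagreement involves two vertices, so the expected cost is at least $\frac12\cdot qs\cdot\frac45(s-1)\ge nh/400$. Some instance in the support attains this bound.
\end{proof}

\begin{thebibliography}{KKMM13}

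\bibitem[ACN08]{ACN08}
N.~Ailon, M.~Charikar, and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
\emph{J. ACM}, 55(5), 2008.

\bibitem[AKP25]{AKP25}
S.~Assadi, S.~Khanna, and A.~Putterman.
Correlation clustering and (de)sparsification: graph sketches can match classical algorithms.
In \emph{STOC}, 2025.

\bibitem[BBC04]{BBC04}
N.~Bansal, A.~Blum, and S.~Chawla.
Correlation clustering.
\emph{Machine Learning}, 56:89--113, 2004.

\bibitem[BEK21]{BEK21}
M.~Bun, M.~Eli\'a\v{s}, and J.~Kulkarni.
Differentially private correlation clustering.
In \emph{ICML}, 2021.

\bibitem[CCL+25]{CCL25}
N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, D.~R. Lolck, A.~Newman, M.~Thorup, L.~Vogl, S.~Yan, and H.~Zhang.
Solving the correlation cluster LP in sublinear time.
In \emph{STOC}, 2025. arXiv:2503.20883. We use the ratio $1.485$, as stated by the same authors in arXiv:2504.12060.

\bibitem[CFL+22]{CFL22}
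V.~Cohen-Addad, C.~Fan, S.~Lattanzi, S.~Mitrovi\'c, A.~Norouzi-Fard, N.~Parotsidis, and J.~Tarnawski.
Near-optimal correlation clustering with privacy.
arXiv:2203.01440, 2022.

\bibitem[CMSY15]{CMSY15}
S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev.
Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs.
In \emph{STOC}, 2015.

\bibitem[Cor27]{Beyond}
\emph{Correlation clustering beyond the integrality gap of the cluster LP}.
Preprint, arXiv:2612.40007.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[DR14]{DR14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Found. Trends Theor. Comput. Sci.}, 9(3--4):211--407, 2014.

\bibitem[EKK+26]{EKK26}
M.~Eli\'a\v{s}, G.~Kamath, J.~Kulkarni, G.~Z. Li, J.~Liu, S.~Mahabadi, P.~Peng, J.~Tarnawski, H.~Xu, and Z.~Zou.
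Polynomial-time differentially private synthetic graph release with nearly-linear additive error.
arXiv:2611.06670, 2026.

\bibitem[FK99]{FK99}
A.~Frieze and R.~Kannan.
Quick approximation to matrices and applications.
\emph{Combinatorica}, 19(2):175--220, 1999.

\bibitem[FLP+26]{FLP26}
C.~Fan, J.~Liu, P.~Peng, H.~Xu, and Z.~Zou.
Private approximation of graph spectra and cuts via spectral amplifiers.
arXiv:2607.18846, 2026.

\bibitem[FZ27]{FZ26}
C.~Fan and Z.~Zou.
The hardness of private release via witness recovery.
Preprint, arXiv:2612.44335.

\bibitem[GDGK20]{GDGK20}
Q.~Geng, W.~Ding, R.~Guo, and S.~Kumar.
Tight analysis of privacy and utility tradeoff in approximate differential privacy.
In \emph{AISTATS}, 2020.

\bibitem[GRU12]{GRU12}
A.~Gupta, A.~Roth, and J.~Ullman.
Iterative constructions and private data release.
In \emph{TCC}, 2012.

\bibitem[GS26]{GS26}
D.~Garc\'ia-Soriano and A.~Schohn.
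Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering.
arXiv:2607.27829, 2026.

\bibitem[HR10]{HR10}
M.~Hardt and G.~N. Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis.
In \emph{FOCS}, 2010.

\bibitem[KKMM13]{KKMM13}
K.~Kenthapadi, A.~Korolova, I.~Mironov, and N.~Mishra.
Privacy via the Johnson--Lindenstrauss transform.
\emph{J. Privacy and Confidentiality}, 5(1), 2013.

\bibitem[Liu22]{Liu22}
D.~Liu.
Better private algorithms for correlation clustering.
arXiv:2202.10747, 2022.

\bibitem[MT07]{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem[Ver18]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
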